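\documentclass[letterpaper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Zero Dynamics of a Multirotor UAV with an Off-Axis Point of Interest Above Its Center of Gravity: Resonant Instability and Local Stabilization by Yaw}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the three-dimensional zero dynamics of a multirotor Unmanned Aerial Vehicle (UAV) with a rigid payload, when the outputs are the yaw angle and the position of a body-fixed point of interest (\textit{POI}). Let the \textit{POI} lie at $\alpha(a,b,1)$ relative to the total center of gravity, with $\alpha>0$. Doodeman et al.\ proved Lyapunov stability for $a=b=0$ and hypothesized that it persists off the axis. We disprove this hypothesis: hover is unstable whenever $ab\neq0$, $a^{-2}+b^{-2}>2/9$, and $3a^2+13b^2\neq12$. This includes every small offset with $ab\ne0$. These are exactly the placements for which a perturbation of size $\varepsilon$ can escape in time $O(\varepsilon^{-2})$. For all other placements outside two algebraic curves, we prove that it remains $O(\varepsilon)$ for a time $\exp(c/\varepsilon^2)$. Finally, for every off-axis placement with $\alpha>0$, replacing the yaw output by an explicit linear combination of angles and rates makes the zero dynamics locally asymptotically stable, while the \textit{POI} stays exactly fixed.
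\end{abstract}

\section{INTRODUCTION}
A multirotor UAV that carries a camera or a tool has to hold that device still. The relevant point of interest (\textit{POI}) rarely coincides with the total center of gravity (\textit{CoG}), especially when the payload (\textit{PL}) is heavy. Because of mounting constraints and tolerances, the two points are usually not even aligned with the thrust direction.

Fixing the \textit{POI} and the yaw angle uses all four inputs, and the vehicle can still swing about the \textit{POI}. This residual motion constitutes the zero dynamics \cite{isidori}. Every controller that holds these outputs exactly inherits it.

Nguyen et al.\ \cite{nguyen} derived these dynamics and showed that a \textit{POI} below the \textit{CoG} leads to instability. They also found that finite-time escape is possible and proposed an action to prevent it. For a \textit{POI} above the \textit{CoG}, the linearization at hover has imaginary eigenvalues and is inconclusive. Doodeman et al.\ \cite[Th.~1]{doodeman} proved Lyapunov stability in this case, provided that the \textit{POI} and the \textit{PL} are on the body-fixed $z$-axis. For other placements, they proved stability of a planar model. On the basis of simulations, they hypothesized that the 3D system is Lyapunov stable as well. We know of no later work on this hypothesis. Results on exponential stabilization of hover for related non-minimum-phase vehicles, such as \cite{orelli}, allow the position to move during the transient.

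This paper removes the alignment assumption. Write the position of the \textit{POI} relative to the \textit{CoG} as $\alpha(a,b,1)$, with $\alpha>0$. Our first result is that the hypothesis is false. Hover is unstable if
\begin{equation}\label{eq:U}
ab\neq0,\qquad \frac1{a^2}+\frac1{b^2}>\frac29,\qquad 3a^2+13b^2\neq12 .
\end{equation}
Hence an arbitrarily small misalignment can destroy the stability found in \cite{doodeman}. The cause is a $1{:}1$ resonance between roll and pitch, which a planar model cannot exhibit. Condition \eqref{eq:U} is necessary and sufficient for perturbations of size $\varepsilon$ to be able to escape in time $O(\varepsilon^{-2})$. If $ab=0$ or $a^{-2}+b^{-2}<2/9$, they remain small for an exponentially long time. We do not decide infinite-time stability for off-axis placements that violate \eqref{eq:U}. Our second result applies to every off-axis placement with $\alpha>0$: a linear modification of the yaw output gives locally asymptotically stable zero dynamics. On the axis, this is impossible.

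The methods have classical origins. Deducing instability from a growing solution of a truncated normal form is treated in \cite{khazin}, and reversible systems at $1{:}1$ resonance are studied in \cite{krasilnikov}. Averaging with an exponentially small remainder is due to Neishtadt \cite{neishtadt}. Stabilizing an uncontrollable oscillatory mode on a center manifold goes back to \cite{aeyels,abed}.

Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:fixed} treats the original output and Section~\ref{sec:yaw} the modified one. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
We use the rigid-body model of \cite{nguyen,doodeman}. Let $g$ be the gravitational acceleration, $\bm e_3=(0,0,1)^\top$, and $m_{\rm tot}=m_{UAV}+m_{PL}$. The attitude is $R=R_z(\psi)R_y(\theta)R_x(\varphi)$, with Euler angles $\bm\eta=(\varphi,\theta,\psi)$. The body angular velocity $\bm\omega$ has components
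\begin{equation}\label{eq:omega}
\omega_1=\dot\varphi-\dot\psi\sin\theta,\quad
\omega_2=\dot\theta\cos\varphi+\dot\psi\sin\varphi\cos\theta,\quad
\omega_3=-\dot\theta\sin\varphi+\dot\psi\cos\varphi\cos\theta .
\end{equation}
Let $\bm r_{POI}$ and $\bm r_{PL}$ be the body-frame positions of the \textit{POI} and the \textit{PL}, measured from the center of gravity of the unloaded UAV. Define $\alpha,a,b$ by
\[
\hat{\bm r}=\bm r_{POI}-\frac{m_{PL}}{m_{\rm tot}}\bm r_{PL}=\alpha\,(a,b,1)^\top ,
\]
where $\alpha\neq0$ throughout. Inertial positions satisfy $\bm p_{POI}=\bm p_{CoG}+R\hat{\bm r}$, and the thrust $T$ enters through $m_{\rm tot}\ddot{\bm p}_{CoG}=TR\bm e_3-m_{\rm tot}g\bm e_3$. Thus
\begin{equation}\label{eq:newton}
R^\top\ddot{\bm p}_{POI}=\frac{T}{m_{\rm tot}}\bm e_3-gR^\top\bm e_3+\dot{\bm\omega}\times\hat{\bm r}+\bm\omega\times(\bm\omega\times\hat{\bm r}).
\end{equation}
The three torques can assign $\dot{\bm\omega}$ freely, so no assumption on the inertia matrix is needed. When $\bm p_{POI}\equiv0$, the third row of \eqref{eq:newton} determines $T$, and the other two read
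\begin{align}
\dot\omega_2+\omega_1\omega_3-a(\omega_2^2+\omega_3^2)+b(\omega_1\omega_2-\dot\omega_3)&=-\tfrac g\alpha\sin\theta,\label{eq:c1}\\
-\dot\omega_1+\omega_2\omega_3-b(\omega_1^2+\omega_3^2)+a(\omega_1\omega_2+\dot\omega_3)&=\tfrac g\alpha\sin\varphi\cos\theta.\label{eq:c2}
\end{align}
Hover is the state of rest with $\bm p_{POI}=0$ and $\bm\eta=0$. All our results are local, so rotor limits play no role as long as the hover input lies strictly within them.

We write $O_k$ for terms of order at least $k$ in the state. The letters $c,C$ denote positive constants that may depend on the placement and may change between occurrences. In proofs with $\alpha>0$, we rescale time so that $\omega_0=\sqrt{g/\alpha}$ equals $1$.

\section{INSTABILITY FOR 3D MULTIROTOR UAV WITH OFF-AXIS POINT OF INTEREST}\label{sec:fixed}
Here the output is $(\bm p_{POI},\psi)$. We derive the zero dynamics, reduce their slow evolution to a $3\times3$ matrix, and locate the eigenvectors of this matrix. The main theorem then follows in Section~\ref{sec:main}.

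\subsection{Zero Dynamics}
Put $w=\cos\varphi+b\sin\varphi$. Substituting \eqref{eq:omega} with $\psi\equiv0$ into \eqref{eq:c1}--\eqref{eq:c2} gives
\begin{equation}\label{eq:zd}
\begin{aligned}
\ddot\varphi+b\dot\varphi^2+\big(\tfrac g\alpha\cos\theta+a\ddot\theta+w\dot\theta^2\big)\sin\varphi&=0,\\
w\ddot\theta+2\dot w\dot\theta-a\dot\theta^2+\tfrac g\alpha\sin\theta&=0 .
\end{aligned}
\end{equation}
Near the origin, this is an analytic system for $\hat{\bm x}=(\dot\varphi,\dot\theta,\varphi,\theta)$.

\begin{remark}
The linearization has the double eigenvalues $\pm\sqrt{-g/\alpha}$, so the origin is unstable for $\alpha<0$ \cite{nguyen}. For $a=b=0$, \eqref{eq:zd} is the system shown to be Lyapunov stable for $\alpha>0$ in \cite[Th.~1]{doodeman}. For $\theta\equiv0$, it is the planar system of \cite{doodeman}, except that the coefficient of $\dot\varphi^2$ is printed there with an extra factor $1/m_{\rm tot}$. That factor does not affect the planar stability result.
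\end{remark}

For the rest of this section, let $\alpha>0$. Solving \eqref{eq:zd} for the accelerations, with $\omega_0=1$, yields
\begin{equation}\label{eq:taylor}
\begin{aligned}
\ddot\varphi+\varphi={}&\big[a\varphi\theta-b\dot\varphi^2\big]
+\big[\tfrac16\varphi^3+\tfrac12\varphi\theta^2-(1+a^2)\varphi\dot\theta^2-ab\varphi^2\theta+2ab\varphi\dot\varphi\dot\theta\big]+O_4,\\
\ddot\theta+\theta={}&\big[b\varphi\theta+a\dot\theta^2-2b\dot\varphi\dot\theta\big]
+\big[\tfrac16\theta^3-(\tfrac12+b^2)\varphi^2\theta-ab\varphi\dot\theta^2+2(1+b^2)\varphi\dot\varphi\dot\theta\big]+O_4 .
\end{aligned}
\end{equation}

\subsection{Averaged Dynamics}
Let $A=(\varphi-i\dot\varphi)/2$, $B=(\theta-i\dot\theta)/2$, and $z=(A,B)\in\mathbb C^2\cong\mathbb R^4$. The linearization becomes $\dot z=iz$. System \eqref{eq:zd} is invariant under time reversal, which acts as $z\mapsto\bar z$. If $a=0$, it is also invariant under $(A,B)\mapsto(A,-B)$, and if $b=0$, under $(A,B)\mapsto(-A,B)$. We call a vector field $f$ \emph{admissible} if $f(\bar z)=-\overline{f(z)}$ and $f$ commutes with whichever of these two reflections apply.

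For a vector field $f$, define
\[
\langle f\rangle(z)=\frac1{2\pi}\int_0^{2\pi}e^{-is}f(e^{is}z)\,ds,\qquad
h_f(z)=\frac1{2\pi}\int_0^{2\pi}(s-\pi)e^{-is}f(e^{is}z)\,ds .
\]
The field $\langle f\rangle$ is \emph{equivariant}, meaning that it commutes with the rotations $e^{is}$. Integration by parts gives
\begin{equation}\label{eq:hom}
Dh_f(z)\,iz-ih_f(z)=f(z)-\langle f\rangle(z).
\end{equation}
If $f$ is admissible, then so is $\langle f\rangle$, and $h_f$ commutes with the applicable reflections and with conjugation (substitute $s\mapsto2\pi-s$). Therefore, replacing $z$ by $z+h_f(z)$ preserves admissibility.

We describe the oscillation by the rotation-invariant quantities
\[
I=|A|^2,\qquad J=|B|^2,\qquad P+iQ=\bar AB,\qquad \xi=(I,J,P)^\top .
\]
Then $Q^2=IJ-P^2$, and $\xi$ ranges over the closed convex cone
\[
\mathcal K=\{\xi: I\ge0,\ J\geq0,\ IJ\geq P^2\}.
\]
After each change of variables, $\xi$ and $Q$ refer to the new variables.

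\begin{lemma}\label{lem:cubic}
A polynomial change of variables tangent to the identity transforms \eqref{eq:zd} into an admissible system $\dot z=iz+N(z)+O_4$, with $N$ cubic and equivariant. The derivative of $\xi$ along $N$ is $QM\xi$, where
\begin{equation}\label{eq:M}
M=\begin{bmatrix}
-\frac{13}3ab&0&3+\frac{14}3a^2\\[2pt]
0&3ab&-3-2b^2\\[2pt]
-\frac32-\frac{13}6b^2&\frac32(1+a^2)&\frac43ab
\end{bmatrix}.
\end{equation}
In particular, $\dot\xi=QM\xi+O(|\xi|^{5/2})$.
\end{lemma}

\begin{proof}
Replace $z$ by $z+h_f(z)$ twice, taking for $f$ first the quadratic part, whose average is zero, and then the resulting cubic part. By \eqref{eq:hom}, this gives the stated form.

To compute $N=(N_A,N_B)$, expand the angles in homogeneous terms of the new variables: $\varphi=\varphi_1+\varphi_2+\cdots$ and $\theta=\theta_1+\theta_2+\cdots$, with $\varphi_1=A+\bar A$ and $\theta_1=B+\bar B$. Along $\dot z=iz$, the operator $d^2/dt^2+1$ multiplies the $k$th harmonic by $1-k^2$. With $S=A\bar B+\bar AB$, the quadratic terms of \eqref{eq:taylor} therefore give
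\begin{align*}
\varphi_2&=X+\bar X+X_0,& X&=-\tfrac13(bA^2+aAB),& X_0&=aS-2bI,\\
\theta_2&=Y+\bar Y+Y_0,& Y&=\tfrac13aB^2-bAB,& Y_0&=2aJ-bS .
\end{align*}
The first harmonic of $\varphi_1\theta_2+\varphi_2\theta_1$ is
\[
E=AY_0+\bar AY+BX_0+\bar BX=\tfrac83aJA+\tfrac43a\bar AB^2-4bIB-\tfrac43bA^2\bar B .
\]
In degree three, the first harmonics of the left-hand sides of \eqref{eq:taylor} are $2iN_A$ and $2iN_B$. Comparing with the right-hand sides,
\begin{align*}
2iN_A={}&aE-4b\bar AX+\big[\tfrac12IA-(1+2a^2)JA+(\tfrac32+a^2)\bar AB^2-2abIB+abA^2\bar B\big],\\
2iN_B={}&bE+4a\bar BY-4b(\bar AY+\bar BX)\\
&+\big[\tfrac12JB-(1+2b^2)IB+(\tfrac32+b^2)A^2\bar B-2abJA+ab\bar AB^2\big],
\end{align*}
where the brackets come from the cubic terms of \eqref{eq:taylor}. This simplifies to
\begin{align*}
2iN_A&=\big((\tfrac12+\tfrac43b^2)I+(\tfrac23a^2-1)J\big)A+(\tfrac32+\tfrac73a^2)\bar AB^2-\tfrac{14}3abIB-\tfrac13abA^2\bar B,\\
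2iN_B&=\big((\tfrac12+\tfrac43a^2)J-(1+2b^2)I\big)B+(\tfrac32+b^2)A^2\bar B-2abJA+ab\bar AB^2 .
\end{align*}
Substitution into $\dot I=2\operatorname{Re}(\bar AN_A)$, $\dot J=2\operatorname{Re}(\bar BN_B)$, and $\dot P=\operatorname{Re}(\bar BN_A+\bar AN_B)$ gives \eqref{eq:M}.
\end{proof}

For long-time bounds we need a much smaller remainder. The next proof is Neishtadt's iteration \cite{neishtadt}, written out in order to keep track of the symmetries.

\begin{lemma}\label{lem:exp}
Fix $\varrho>0$. For all small $\varepsilon>0$, a further analytic change of variables $z=\varepsilon(\tilde z+O(\varepsilon^3))$, defined for $|\tilde z|\le\varrho$, gives
\[
\dot\xi=\varepsilon^2QV_\varepsilon(\xi)+O(e^{-c/\varepsilon^2}).
\]
Here $V_\varepsilon$ is real analytic, and $V_\varepsilon(\xi)=M\xi+O(\varepsilon)$ on the complex ball $|\xi|\le\varrho$. If $ab=0$, the first two components of $V_\varepsilon$ are odd in $P$ and the third is even in $P$.
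\end{lemma}

\begin{proof}
Scale $z$ by $\varepsilon$ and complexify $\mathbb R^4$, so that the rotations extend to unitary maps of $\mathbb C^4$. Fix a large radius $\varrho'$. On the ball of radius $3\varrho'$, the vector field is $iz+Z_0+f_0$, with $Z_0=\varepsilon^2N$ and $\|f_0\|\le C\varepsilon^3$ in the supremum norm.

Let $\Delta=L\varepsilon^2$, where $L$ is chosen below. Suppose that on the ball of radius $3\varrho'-j\Delta$ the field is $iz+Z_j+f_j$, with both terms admissible, $Z_j$ equivariant, and $\|f_j\|\le2^{-j}C\varepsilon^3$. Replace $z$ by $z+h(z)$, where $h=h_{f_j}$. By \eqref{eq:hom}, the new field has $Z_{j+1}=Z_j+\langle f_j\rangle$ and
\[
(\mathrm{Id}+Dh)f_{j+1}=(Z_j+f_j)(z+h)-(Z_j+f_j)(z)-Dh\,Z_{j+1}.
\]
We have $\|h\|\le\frac\pi2\|f_j\|\le\Delta/2$ for small $\varepsilon$, and $Z_j=\varepsilon^2N+O(\varepsilon^3)$ uniformly in $j$. After reducing the radius by $\Delta$, Cauchy's estimates give
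\[
\|Dh\|=O(2^{-j}\varepsilon),\qquad \|f_{j+1}\|\le C'\varepsilon^2\|f_j\|/\Delta,
\]
with $C'$ independent of $j$, $L$, and $\varepsilon$. The choice $L=2C'$ closes the induction. After $\lfloor\varrho'/\Delta\rfloor$ steps, the field on the ball of radius $2\varrho'$ is $iz+\varepsilon^2N_\varepsilon+O(e^{-c/\varepsilon^2})$, where $N_\varepsilon=N+O(\varepsilon)$ is admissible and equivariant. The composed change of variables differs from the identity by $O(\varepsilon^3)$, and its derivative by $O(\varepsilon)$.

The derivatives of $I,J,P$ along $N_\varepsilon-N$ are rotation invariant and odd under conjugation. A rotation-invariant monomial in $A,B,\bar A,\bar B$ has the form $I^jJ^k(P\pm iQ)^l$. Since $Q^2=IJ-P^2$, its odd part is $Q$ times a polynomial in $\xi$. Put $n=j+k+l$. For an absolute constant $C_0$, this polynomial is bounded by $C_0^n(1+|\xi|)^n$, and the Taylor coefficient of the monomial is bounded by $O(\varepsilon)(C_0/\varrho')^{2n}$. For large $\varrho'$, the resulting series converges on $|\xi|\le\varrho$ to a function of size $O(\varepsilon)$. This defines $V_\varepsilon(\xi)-M\xi$.

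Finally, either reflection acts as $(I,J,P,Q)\mapsto(I,J,-P,-Q)$. If $ab=0$, this gives the stated parities on $\mathcal K$ near the origin, and hence everywhere by analyticity.
\end{proof}

\subsection{Resonant Modes}
An eigenvector of $M$ in the interior of $\mathcal K$ has $Q\ne0$. It represents an elliptical coning motion whose shape is constant and whose size changes according to the eigenvalue. We now determine when such a motion exists.

\begin{lemma}\label{lem:eig}
Let $ab\neq0$, $u=a^{-2}$, and $v=b^{-2}$.
\begin{itemize}
\item[(i)] If $u+v\ge\frac29$, then $M$ has one real eigenvalue $\lambda$ and a pair $-\frac\lambda2\pm i\nu$ with $\nu>0$. Moreover, $\lambda=0$ if and only if $3a^2+13b^2=12$.
\item[(ii)] This $\lambda$ has an eigenvector in the interior of $\mathcal K$ if $u+v>\frac29$, and on its boundary if $u+v=\frac29$.
\item[(iii)] If $u+v<\frac29$, then $\mathcal K$ contains no eigenvector of $M$.
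\end{itemize}
\end{lemma}

\begin{proof}
The matrix $\Lambda=\operatorname{diag}(b^2,a^2,ab)$ maps $\mathcal K$ onto itself, so it suffices to study
\[
\tilde M=\frac{\Lambda M\Lambda^{-1}}{ab}=\begin{bmatrix}
-\frac{13}3&0&3u+\frac{14}3\\[2pt]
0&3&-3v-2\\[2pt]
-\frac32v-\frac{13}6&\frac32(u+1)&\frac43
\end{bmatrix}.
\]
Its characteristic polynomial is
\begin{equation}\label{eq:char}
\mu^3+\Big(9uv+\tfrac{19}2u+\tfrac{23}2v-\tfrac53\Big)\mu+\tfrac{uv}2\big(12-3a^2-13b^2\big).
\end{equation}
For $u+v\ge\frac29$, the coefficient of $\mu$ exceeds $\frac{19}9-\frac53>0$. The polynomial then has a positive derivative, and its roots sum to zero. This proves (i).

Now let $(I,J,P)$ be a real eigenvector of $\tilde M$ with eigenvalue $\mu$, for any $u,v>0$. If $P=0$, the first two rows force exactly one of $I,J$ to vanish, which contradicts the third row. We may thus take $P=1$. With $\mu_u=3u+\frac13$ and $\mu_v=1-3v$, the first two rows read
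\begin{equation}\label{eq:rows}
(\mu+\tfrac{13}3)I=\mu_u+\tfrac{13}3,\qquad(3-\mu)J=3-\mu_v .
\end{equation}
Both right-hand sides are positive, so $I$ and $J$ cannot both be negative. Hence the eigenline meets $\mathcal K\setminus\{0\}$ exactly when $IJ\geq1$. In that case $I,J>0$ and $I+J\ge2$.

For (ii), suppose that $IJ=1$. The derivative of $IJ-P^2$ along $\tilde M\xi$ is $\frac13(7IP+5JP-4IJ-8P^2)$. At an eigenvector it also equals $2\mu(IJ-P^2)=0$. Thus $7I+5J=12$, and $(I,J)$ is $(1,1)$ or $(\frac57,\frac75)$. In the second case, \eqref{eq:rows} gives both $\mu>\frac{11}5$ and $\mu<\frac{11}7$, which is impossible. In the first case it gives $\mu_u=\mu_v$, that is, $u+v=\frac29$. Conversely, $(1,1,1)$ is an eigenvector when $u+v=\frac29$.

On the connected set $\{u,v>0,\ u+v>\frac29\}$, the real eigenvalue is simple. Therefore $IJ-1$ is continuous there, and we have just shown that it does not vanish. It is positive at $u=v=\frac43$, where $\tilde M(2,2,1)^\top=0$. This proves (ii).

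For (iii), we have $0<\mu_u<\mu_v$. Suppose that $IJ\ge1$. Adding the first two rows of the eigenvalue equation and subtracting twice the third gives
\begin{equation}\label{eq:id}
\mu(I+J-2)=3v(I-1)-3u(J-1).
\end{equation}
If $\mu<0$, then $I>1>J$ by \eqref{eq:rows}. If $\mu>\mu_u$, then $I<1$ and hence $J>1$. Both cases contradict \eqref{eq:id}, because $I+J\ge2$. If $0\le\mu\le\mu_u$, then
\[
(\mu+\tfrac{13}3)(3-\mu)\ge(\mu_u+\tfrac{13}3)(3-\mu_u)>(\mu_u+\tfrac{13}3)(3-\mu_v),
\]
and \eqref{eq:rows} gives $IJ<1$, again a contradiction.
\end{proof}

\subsection{Stability Analysis}\label{sec:main}
Let $\mathcal U$ be the set of pairs $(a,b)$ satisfying \eqref{eq:U}, and let
\[
\mathcal S=\{ab=0\}\cup\{ab\neq0,\ a^{-2}+b^{-2}<\tfrac29\}.
\]
Every other pair lies on the ellipse $3a^2+13b^2=12$ or on the curve $a^{-2}+b^{-2}=\frac29$. For $0<\varepsilon<\delta$, define the escape time
\[
t_\delta(\varepsilon)=\inf\{t>0:\ |\hat{\bm x}(t)|=\delta\text{ for some solution of \eqref{eq:zd} with }|\hat{\bm x}(0)|\le\varepsilon\},
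\]
with $\inf\emptyset=\infty$. We can now state the main theorem.

\begin{theorem}\label{th:main}
Fix $\alpha>0$, $(a,b)\in\mathbb R^2$, and a sufficiently small $\delta>0$.
\begin{itemize}
\item[(i)] If $(a,b)\in\mathcal U$, the origin of \eqref{eq:zd} is Lyapunov unstable. The initial states whose solutions reach $|\hat{\bm x}|=\delta$ include an open set that fills at least a fixed positive fraction of every small ball about the origin. Moreover, $c\varepsilon^{-2}\le t_\delta(\varepsilon)\le C\varepsilon^{-2}$ for small $\varepsilon$.
\item[(ii)] If $(a,b)\in\mathcal S$ and $\varepsilon$ is small, then $|\hat{\bm x}(0)|\le\varepsilon$ implies $|\hat{\bm x}(t)|\le C\varepsilon$ for $0\le t\le\exp(c/\varepsilon^2)$.
\item[(iii)] If $(a,b)\notin\mathcal U$, then $\varepsilon^2t_\delta(\varepsilon)\to\infty$ as $\varepsilon\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} We use the variables of Lemma~\ref{lem:cubic}. By Lemma~\ref{lem:eig}, there are linear coordinates $(\rho,\zeta)\in\mathbb R\times\mathbb C$ for $\xi$ in which the ray $\{\rho>0,\ \zeta=0\}$ is interior to $\mathcal K$ and
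\[
\dot\rho=\lambda Q\rho+O(|\xi|^{5/2}),\qquad
\dot\zeta=(-\tfrac\lambda2+i\nu)Q\zeta+O(|\xi|^{5/2}),\qquad\lambda\ne0 .
\]
Choose $\gamma>0$ so small that $\{\rho>0,\ |\zeta|\le\gamma\rho\}$ is interior to $\mathcal K$. On this set, both $|\xi|$ and $|Q|=\sqrt{IJ-P^2}$ are comparable to $\rho$. Define
\[
\mathcal C=\{z:\ |\zeta|<\gamma\rho,\ \lambda Q>0\}.
\]
This open cone in $\mathbb R^4$ is nonempty, because conjugation preserves $\xi$ and reverses the sign of $Q$.

There is $\rho_0>0$ such that $\dot\rho\ge c\rho^2$ on the closure of $\mathcal C$ for $0<\rho\le\rho_0$. The nonzero boundary points of $\mathcal C$ satisfy $|\zeta|=\gamma\rho$. At these points, after decreasing $\rho_0$ if necessary,
\[
\frac d{dt}\big(|\zeta|-\gamma\rho\big)=-\tfrac32\gamma\lambda Q\rho+O(\rho^{5/2})<0 .
\]
Hence a solution that starts in $\mathcal C$ with $\rho<\rho_0$ remains in $\mathcal C$ until $\rho=\rho_0$. This takes time at most $1/(c\rho(0))$. For small $\delta$, a solution starting near the origin has crossed $|\hat{\bm x}|=\delta$ by then.

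Since $\mathcal C$ is an open cone and the change of variables is tangent to the identity, this proves instability and the claim about initial states. Choosing $\rho(0)$ comparable to $\varepsilon^2$ gives the upper bound on $t_\delta$. The lower bound follows from $\frac d{dt}|z|^2\le C|z|^4$.

\emph{Part (ii).} We use the variables of Lemma~\ref{lem:exp}. Since $|z|\approx|\hat{\bm x}|/2$ and $|\xi|\le|\tilde z|^2$, the initial state has $|\xi|<1$. Consider the shell
\[
\mathcal A=\{\xi\in\mathcal K:\ 1\le|\xi|\le\varrho_1\}.
\]
For any fixed $\varrho_1$, with $\varrho$ large and then $\varepsilon$ small, we shall construct a $C^1$ function $F_\varepsilon$ near $\mathcal A$ such that, on $\mathcal A$,
\begin{equation}\label{eq:F}
DF_\varepsilon\,V_\varepsilon=0,\qquad|DF_\varepsilon|\le C,\qquad c_1|\xi|\le F_\varepsilon\le c_2|\xi| .
\end{equation}
Here $C$ is independent of $\varepsilon$, and $c_1,c_2>0$ depend only on $M$.

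This suffices. Indeed, choose $\varrho_1$ with $c_1\varrho_1\ge c_2+1$. A solution that crosses $\mathcal A$ changes $F_\varepsilon$ by at least $1$, whereas $\dot F_\varepsilon=O(e^{-c/\varepsilon^2})$ on $\mathcal A$. Thus $|\xi|\le\varrho_1$, and hence $|\hat{\bm x}|\le C\varepsilon$, for an exponentially long time.

Suppose first that $ab=0$. By the parities in Lemma~\ref{lem:exp}, $V_\varepsilon=(Pv_1,Pv_2,v_3)$, where the $v_j$ are analytic functions of $(I,J,W)$ with $W=P^2$. The map $\xi\mapsto(I,J,W)$ takes $V_\varepsilon$ to $P$ times the field $(v_1,v_2,2v_3)$. On a large ball, the latter field is $O(\varepsilon)$-close in $C^1$ to
\[
\big(M_{13},\ M_{23},\ 2M_{31}I+2M_{32}J\big),\qquad M_{13}>0>M_{23}.
\]
Follow its trajectory from $(I,J,P^2)$ to the plane $I=0$, which it meets transversally, and let $F_\varepsilon$ be the value of $J$ there. Then $F_\varepsilon$ is a first integral, and $F_\varepsilon=J+|M_{23}/M_{13}|\,I+O(\varepsilon)$ in $C^1$. This gives \eqref{eq:F}.

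Suppose next that $ab\ne0$ and $a^{-2}+b^{-2}<\frac29$. The set
\[
\{\xi:\ e^{sM}\xi\in\mathcal K\text{ for all }s\ge0\}
\]
is a closed convex cone, invariant under $e^{sM}$ for $s\ge0$. If it were nonzero, Brouwer's theorem on its compact section $I+J=1$ would give an eigenvector of $e^{sM}$ in $\mathcal K$. For small $s>0$, this is an eigenvector of $M=s^{-1}\log e^{sM}$, contrary to Lemma~\ref{lem:eig}(iii). So every nonzero trajectory of the linear flow leaves $\mathcal K$.

We define $F_\varepsilon$ as an average of the norm along the trajectory just after it leaves. Let $\Phi_s$ be the flow of $V_\varepsilon$, with $V_0(\xi)=M\xi$, and put
\[
\chi(\xi)=\operatorname{dist}(\xi,\mathcal K)^2,\qquad k(s,\xi)=\int_0^s\chi(\Phi_\sigma\xi)\,d\sigma .
\]
The function $\chi$ is $C^1$ because $\mathcal K$ is convex. For $\varepsilon=0$, compactness and homogeneity give $s_0,k_0>0$ with $k(s_0,\xi)\ge2k_0$ for all $\xi\in\mathcal K$ with $|\xi|\ge1$. Hence $k(s_0,\xi)>k_0$ on $\mathcal A$ for small $\varepsilon$. Take a smooth $\beta\ge0$ with support in $(0,k_0)$ and integral $1$, and set
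\[
F_\varepsilon(\xi)=\int_0^{s_0}|\Phi_s\xi|\;\beta\big(k(s,\xi)\big)\,\chi(\Phi_s\xi)\,ds .
\]
The weight $\beta(k)\,\partial_sk$ has integral $1$, and $\Phi_s$ is $O(\varepsilon)$-close in $C^1$ to $e^{sM}$ for $0\le s\le s_0$. This gives the inequalities in \eqref{eq:F}.

Finally, $k(s,\Phi_t\xi)=k(s+t,\xi)-k(t,\xi)$, and $\chi(\xi)=0$ on $\mathcal A$. At such a point $\xi$, the derivative of the integrand along $V_\varepsilon$ therefore equals its derivative with respect to $s$. The integrand vanishes at $s=0$ and at $s=s_0$, so $DF_\varepsilon V_\varepsilon=0$.

\emph{Part (iii).} By (ii), only the two curves with $ab\neq0$ remain. Lemma~\ref{lem:eig}(i) applies on both, since $b^2<1$ on the ellipse. Along a solution of $\dot z=N(z)$ we have
\[
\xi(t)=e^{s(t)M}\xi(0)\in\mathcal K,\qquad s(t)=\int_0^tQ\,dt' .
\]
We claim that $|\xi(t)|\le C|\xi(0)|$ for all $t$. On the ellipse, $M$ has eigenvalues $0,\pm i\nu$, so $e^{sM}$ is bounded.

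On the other curve, the real eigenvector lies on the boundary of $\mathcal K$. If $\xi(0)$ is a multiple of it, then $Q\equiv0$ and $\xi$ is constant. Otherwise, take a nonzero linear functional $\ell$ that is nonnegative on $\mathcal K$ and vanishes at this eigenvector. Then $\ell(e^{sM}\xi(0))$ is $e^{-\lambda s/2}$ times a nonzero sinusoid of frequency $\nu$. It must remain nonnegative between $0$ and $s(t)$, so $|s(t)|\le\pi/\nu$. This proves the claim.

Now put $z=\varepsilon e^{it}\tilde z$ in Lemma~\ref{lem:cubic}. In the slow time $\tau=\varepsilon^2t$, we get $d\tilde z/d\tau=N(\tilde z)+O(\varepsilon)$ on bounded sets. By the claim and Gr\"onwall's inequality, $\tilde z$ stays uniformly bounded on any fixed interval of $\tau$ once $\varepsilon$ is small. This proves (iii).
\end{proof}

\begin{remark}
The set $\mathcal U$ contains every pair with $ab\ne0$ and $a^2+b^2<\frac{12}{13}$. Thus, whenever $\hat{\bm r}$ is within $43^\circ$ of the thrust direction and lies in neither the body $xz$-plane nor the body $yz$-plane, the zero dynamics are unstable. These two planes are singled out by the Euler angle $\psi$ used as output. Parts (ii) and (iii) are finite-time statements and do not assert Lyapunov stability.
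\end{remark}

\section{ASYMPTOTIC STABILITY FOR 3D MULTIROTOR UAV WITH YAW FEEDBACK}\label{sec:yaw}
A horizontal offset also couples yaw to tilt. We now use this coupling to damp the swing while keeping $\bm p_{POI}\equiv0$.

\subsection{Modeling}
Let $d=\sqrt{a^2+b^2}$. For $d>0$, define
\[
\varphi_d=\frac{a\varphi+b\theta}d,\qquad\theta_d=\frac{a\theta-b\varphi}d .
\]
With $\psi$ left free, the linearization of \eqref{eq:c1}--\eqref{eq:c2} is
\begin{equation}\label{eq:lin}
\ddot\varphi_d+\tfrac g\alpha\varphi_d=d\,\ddot\psi,\qquad\ddot\theta_d+\tfrac g\alpha\theta_d=0 .
\end{equation}
The second mode is linearly uncontrollable, so it can only be damped through nonlinear terms. To produce such damping, we impose a phase lag between $\theta_d$ and $\varphi_d$. For $\alpha>0$, we replace the output $\psi$ by
\begin{equation}\label{eq:out}
y_4=d\Big(\psi+\frac{\dot\psi}{\omega_0}\Big)+\varphi_d-\theta_d+\frac{\dot\theta_d}{\omega_0}.
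\end{equation}

\subsection{Stability Analysis}
We use the center manifold reduction principle \cite[Sec.~8.1]{khalil}. If the linearization of a smooth system has no eigenvalue with positive real part, then there is a local invariant manifold, of any prescribed finite smoothness, tangent to the center eigenspace. Asymptotic stability on this manifold implies asymptotic stability of the equilibrium.

\begin{theorem}\label{th:yaw}
Let $\alpha\neq0$.
\begin{itemize}
\item[(i)] If $\alpha>0$ and $d>0$, the output $(\bm p_{POI},y_4)$ has vector relative degree $(2,2,2,1)$ at hover, and its zero dynamics are locally asymptotically stable.
\item[(ii)] Consider any smooth state feedback that has hover as an equilibrium and leaves the set $\{\bm p_{POI}=\dot{\bm p}_{POI}=0\}$ invariant. On this set, hover is unstable if $\alpha<0$, is not asymptotically stable if $d=0$, and is never exponentially stable.
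\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part (i).} Let $R_0$ be the rotation about $\bm e_3$ that takes $(1,0,0)$ to $(a,b,0)/d$. Rotating both the inertial and the body frame replaces $R$ by $R_0^\top RR_0$ and $(a,b)$ by $(d,0)$, and preserves the form of \eqref{eq:newton}. The new Euler angles are $(\varphi_d,\theta_d,\psi)+O_2$, and likewise for their rates. We may therefore assume that
\[
(a,b)=(d,0),\qquad y_4=d(\psi+\dot\psi)+\varphi-\theta+\dot\theta+O_2 .
\]
At hover, the inputs $(T,\ddot{\bm\eta})$ enter $(\ddot{\bm p}_{POI},\dot y_4)$ through the linear map
\[
\big(\alpha\ddot\theta,\ \ \alpha(d\ddot\psi-\ddot\varphi),\ \ T/m_{\rm tot}-\alpha d\ddot\theta,\ \ d\ddot\psi+\ddot\theta\big).
\]
This map is invertible, which gives the relative degree.

The equation $y_4=0$ determines $\dot\psi$, so the zero dynamics have dimension five. By \eqref{eq:lin}, their linearization has characteristic polynomial
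\[
(s^2+1)\big((s^2+1)(s+1)+s^2\big)=(s^2+1)(s^3+2s^2+s+1).
\]
The cubic factor is Hurwitz. The center eigenspace is given by $\psi=0$, $\varphi=\theta-\dot\theta$, and $\dot\varphi=\theta+\dot\theta$.

Use $(\theta,\dot\theta)$ as coordinates on a center manifold. Let $r^2=\theta^2+\dot\theta^2$, and let $\mathcal D=\dot\theta\,\partial_\theta-\theta\,\partial_{\dot\theta}$ be the derivative along the linearized flow. For some quadratic form $q$, we have on this manifold
\[
\varphi=\theta-\dot\theta+O_2,\quad\dot\varphi=\theta+\dot\theta+O_2,\quad
\psi=q+O_3,\quad\dot\psi=\mathcal Dq+O_3,\quad\ddot\psi=\mathcal D^2q+O_3 .
\]
By \eqref{eq:omega},
\[
\omega_1=\dot\varphi+O_3,\qquad\omega_2=\dot\theta-\tfrac12\dot\theta\varphi^2+\dot\psi\varphi+O_4,\qquad\omega_3=\dot\psi-\dot\theta\varphi+O_4 .
\]
Using $\ddot\theta=-\theta+O_2$ in the cubic terms, \eqref{eq:c1} becomes
\[
\ddot\theta-d\dot\theta^2+\sin\theta=-\tfrac12\theta\varphi^2+2\dot\theta\varphi\dot\varphi-\ddot\psi\varphi-2\dot\psi\dot\varphi+O_4 .
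\]
Consider the first integral of the planar model found in \cite[Th.~2]{doodeman},
\[
H=\tfrac12e^{-2d\theta}\dot\theta^2+\int_0^\theta e^{-2d\sigma}\sin\sigma\;\mathrm d\sigma=\tfrac12r^2+O_3 .
\]
Its derivative on the center manifold is
\[
\dot H=e^{-2d\theta}\dot\theta\,(\ddot\theta-d\dot\theta^2+\sin\theta)
=-\tfrac12\theta\dot\theta\varphi^2+2\dot\theta^2\varphi\dot\varphi-\dot\theta(\ddot\psi\varphi+2\dot\psi\dot\varphi)+O_5 .
\]
We average the quartic part over the circle $\theta=r\cos t$, $\dot\theta=-r\sin t$. To leading order,
\[
\varphi^2=r^2(1+\sin2t),\qquad\varphi\dot\varphi=r^2\cos2t,\qquad\theta\varphi+\dot\theta\dot\varphi=r^2 .
\]
The first two terms of $\dot H$ have means $r^4/8$ and $-r^4/2$. The quartic part of the third equals
\[
-\mathcal D\big(\dot\theta(\theta-\dot\theta)\,\mathcal Dq+r^2q\big),
\]
so its mean is zero for every $q$. A quartic form with zero mean equals $\mathcal DG$ for some quartic form $G$. Hence we can choose $G$ such that
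\[
H-G=\tfrac12r^2+O_3,\qquad\frac{\mathrm d}{\mathrm dt}(H-G)=-\tfrac38r^4+O_5 .
\]
This is a strict Lyapunov function on the center manifold, and the reduction principle proves (i).

\emph{Part (ii).} If $d>0$, the second equation of \eqref{eq:lin} holds under every such feedback. The closed-loop linearization therefore has the eigenvalues $\pm\sqrt{-g/\alpha}$. If $d=0$, the same follows by linearizing \eqref{eq:c1}. This excludes exponential stability and gives instability for $\alpha<0$.

Finally, if $d=0$, then \eqref{eq:newton} shows that the unit vector $\bm n=R\bm e_3$ satisfies $\alpha\ddot{\bm n}=g\bm e_3-(T/m_{\rm tot})\bm n$. The quantity $\frac\alpha2|\dot{\bm n}|^2-g\,\bm e_3^\top\bm n$ is then conserved. It is not constant on any neighborhood of hover, which excludes asymptotic stability.
\end{proof}

\begin{remark}
In case (i), input-output linearization can impose any Hurwitz second-order dynamics on $\bm p_{POI}$, together with $\dot y_4=-\omega_0y_4$. This adds only stable eigenvalues and keeps the same center manifold. Hover is then locally asymptotically stable for the full twelve-dimensional model. Consequently, a smooth feedback that asymptotically stabilizes hover and keeps a correctly placed, resting \textit{POI} exactly fixed exists if and only if $\alpha>0$ and $d>0$.
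\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
Take $m_{UAV}=22$~kg and $m_{PL}=6$~kg as in \cite{doodeman}, and let the \textit{POI} be the payload, so that $\hat{\bm r}=\frac{11}{14}\bm r_{PL}$.

\subsection{Payload in a body coordinate plane}
For $\bm r_{PL}=(0.2,\,0,\,0.4)$~m, we have $(a,b)=(\frac12,0)\in\mathcal S$. Small swings remain small for an exponentially long time. Moving the payload in the $y$-direction by any nonzero distance up to $0.3$~m places $(a,b)$ in $\mathcal U$.

\subsection{Payload outside the body coordinate planes}
For $\bm r_{PL}=(0.2,\,0.2,\,0.4)$~m, we have $a=b=\frac12$ and $\omega_0\approx5.59$~rad/s. Hover is unstable by Theorem~\ref{th:main}. Polynomial \eqref{eq:char} is $\mu^3+\frac{679}3\mu+64$, which gives $\lambda\approx-0.0707$. The growing mode has $(I,J,P,Q)$ approximately proportional to $(4.11,\,4.26,\,1,\,-4.07)$.

In the cubic approximation, the root-mean-square tilt $\vartheta=\sqrt{2(I+J)}$ of this mode obeys $\dot\vartheta\approx0.0086\,\omega_0\vartheta^3$. At that rate, growth from $0.1$ to $0.2$~rad takes about $13$ minutes, or $700$ oscillations. Such slow growth may explain why the simulations in \cite{doodeman} appeared stable. By Theorem~\ref{th:yaw}, small swings decay if
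\[
\psi+2\varphi+(\dot\psi+\dot\theta-\dot\varphi)/\omega_0
\]
is regulated to zero instead of $\psi$.

\section{CONCLUSION}\label{sec:concl}
Placing the point of interest above the center of gravity does not guarantee stable zero dynamics when the yaw angle is held fixed. Almost every small horizontal offset causes a resonant instability, and \eqref{eq:U} characterizes the placements with escape time of order $\varepsilon^{-2}$. For every off-axis point above the center of gravity, the output \eqref{eq:out} instead gives local asymptotic stability. It remains open whether the fixed-yaw zero dynamics are Lyapunov stable for any off-axis placement outside $\mathcal U$, and how large the region of attraction with \eqref{eq:out} is under rotor limits.

\begin{thebibliography}{99}
\bibitem{isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed. Springer, 1995.
\bibitem{nguyen} H.-N. Nguyen, C. Ha, and D. Lee, ``Mechanics, control and internal dynamics of quadrotor tool operation,'' \emph{Automatica}, vol.~61, pp.~289--301, 2015.
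\bibitem{doodeman} S. Doodeman, P. Chanfreut, E. Torta, and D. Antunes, ``Zero dynamics stability of a multirotor UAV with a heavy payload,'' arXiv:2601.13958, 2026.
\bibitem{orelli} S. Orelli, M. Mizzoni, and A. Franchi, ``Stability analysis of geometric control for a canonical class of underactuated aerial vehicles with spurious forces,'' arXiv:2602.10961, 2026.
\bibitem{khazin} L. G. Khazin and E. E. Shnol, \emph{Stability of Critical Equilibrium States}. Manchester University Press, 1991.
\bibitem{krasilnikov} P. S. Krasil'nikov and V. N. Tkhai, ``Reversible systems. Stability at 1:1 resonance,'' \emph{J. Appl. Math. Mech.}, vol.~56, 1992.
\bibitem{neishtadt} A. I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \emph{J. Appl. Math. Mech.}, vol.~48, pp.~133--139, 1984.
\bibitem{aeyels} D. Aeyels, ``Stabilization of a class of nonlinear systems by a smooth feedback control,'' \emph{Systems \& Control Letters}, vol.~5, pp.~289--294, 1985.
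\bibitem{abed} E. H. Abed and J.-H. Fu, ``Local feedback stabilization and bifurcation control, I. Hopf bifurcation,'' \emph{Systems \& Control Letters}, vol.~7, pp.~11--17, 1986.
\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\end{thebibliography}

\end{document}
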